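# Multi-Objective LQR: Which Pareto Fronts Occur in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which trade-off regions are limits of attainable regions of the multi-objective linear quadratic regulator (LQR) when the state and input dimensions are unrestricted. For any number $m$ of objectives, a convex region is such a limit exactly when its weighted-sum value function preserves diagonal Lyapunov inequalities. For $m\le3$, this is equivalent to the value function being positive real. For every $m\ge4$, the equivalence fails. The three-objective theorem extends to matrix-valued functions, and together these results answer Bessmertnyĭ's realization question. Finally, for fixed $m\ge2$, we show that $\Theta(\log^{2m-2}(1/\epsilon))$ LQR solves are necessary and sufficient for a deterministic procedure that sees only gains and losses to recover the region inside the unit cube to additive accuracy $\epsilon$. The weights and constants do not depend on the plant.

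## 1. Introduction

A controller is rarely judged by one number. A vehicle suspension must balance comfort, road holding and travel, and a power converter must balance regulation against effort. Designers study such problems through the Pareto front, which they usually explore by minimizing weighted sums of the objectives.

For LQR, weighted sums recover the entire front. Jadbabaie et al. (2024) proved that the losses are Lipschitz in the weights. A grid of $O(\epsilon^{-m})$ weights therefore approximates the front to accuracy $O(\epsilon)$, with constants that depend on the plant and its stability margins. They ask whether the geometry of the front can be exploited to do better. Behind this lies a more basic question: what shapes can an LQR front have?

### 1.1 Our Contributions

We consider stabilizable plants of arbitrary dimension with positive definite costs, and we characterize the closure of the resulting family of fronts.

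**Any number of objectives** (Theorem 1). We give three equivalent descriptions of this closure. One yields a semidefinite program that decides whether finitely many weights and loss vectors can be approximated arbitrarily well by LQR data.

**A threshold at three objectives** (Theorems 2 and 3). The optimal weighted cost extends to complex weights with positive real parts, and it has nonnegative real part there. Our central result is that, for $m\le3$, this is the only constraint on a limiting front. The same holds for fixed-size principal blocks of the Riccati solution. From four objectives onward there are further constraints.

**The optimal number of solves** (Theorem 4). For fixed $m\ge2$, one list of $O(\log^{2m-2}(1/\epsilon))$ weights determines the region inside the unit cube to accuracy $\epsilon$ for every plant. No deterministic adaptive procedure that sees only gains and losses improves on this order.

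### 1.2 Related Work

**Shapes of Pareto fronts.** Convexity and scalarization for quadratic control objectives are classical (Mäkilä 1989, Khargonekar and Rotea 1991). Explicit fronts are known for some pairs of convex quadratics (Toure et al. 2018), and finite Markov decision processes have polyhedral fronts (e.g., Luo and Pappas 2026). We know of no earlier converse theorem for LQR.

**Positive real functions.** Bessmertnyĭ (2002, translated from his 1982 thesis) studied Schur complements of pencils $\sum_iw_iM_i$ with $M_i\succeq0$. These are homogeneous and positive real, and his question is whether every rational function with those properties arises this way. The answer is classical for $m\le2$. Kalyuzhnyĭ-Verbovetzkiĭ (2004) developed the Hilbert space version and records the question as open for $m\ge3$. We know of no later resolution. The same functions describe effective conductivities of composites (Milton 2002).

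The equivalence of (b) and (c) in Theorem 1 is a real-variable form of Kalyuzhnyĭ-Verbovetzkiĭ's kernel description, and our separation argument follows Agler (1990). Finite realization of rational members of the class is due to Ball and Kaliuzhnyi-Verbovetskyi (2014). For $m=2$, condition (d) is an infinitesimal form of the interpolation property characterized by Donoghue (1967).

**Determinantal representations and dilations.** The rational case of Theorem 2 is close to the realization theory of plane curves and of the bidisk (Helton and Vinnikov 2007, Knese 2021). In particular, the generic scalar rational case can be deduced from Plaumann and Vinzant (2013). Characterizing limits also requires nonrational functions. Our proof replaces one variable by a matrix function of another, as in Agler and McCarthy's (2005) refinement of Andô's inequality. Theorem 3 combines Varopoulos (1974) with an approximation from Rudin (1969) and a homogenization argument from Borcea et al. (2009). Brändén (2011) gives related obstructions to determinantal representations.

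**Reduced bases.** Logarithmically spaced samples were used for one-parameter elliptic problems by Maday et al. (2002). The upper bound in Theorem 4 applies that idea to scalarization weights.

## 2. Preliminaries and Notation

Let $\Delta$ be the probability simplex in $\mathbb R^m$. Write $\mathbb C_+$ and $\mathbb H$ for the open right and upper half-planes. For a matrix $M$, put $\operatorname{Re}M=(M+M^*)/2$ and $\operatorname{Im}M=(M-M^*)/2i$, and let $M[t,s]$ denote an entry or block. Throughout, $F$ maps $\mathbb R^m_{>0}$ to real symmetric $k\times k$ matrices. Pareto fronts correspond to $k=1$.

### 2.1 Multi-Objective LQR

The state evolves as $x_{t+1}=Ax_t+Bu_t+\xi_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$, and independent $\xi_t\sim N(0,I)$. A stabilizing feedback $u_t=Kx_t$ has losses
$$\mathcal L_i(K)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(x_t^\top Q_ix_t+u_t^\top R_iu_t\big),\qquad i=1,\dots,m.$$

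**Assumption 1.** The pair $(A,B)$ is stabilizable, and $Q_i,R_i\succ0$ for all $i$.

An *instance* is any such system, with any $n$ and $d$. For nonzero $w\ge0$, let $P_w$ and $K_w$ be the stabilizing Riccati solution and the optimal gain for the costs $(\sum_iw_iQ_i,\sum_iw_iR_i)$.

### 2.2 Regions and Value Functions

A *region* is a nonempty closed convex set $\mathcal R\subseteq\mathbb R^m_{\ge0}$ with $\mathcal R+\mathbb R^m_{\ge0}=\mathcal R$. Its minimal points form its Pareto front. It is determined by its *value function*
$$V(w)=\min_{y\in\mathcal R}\langle w,y\rangle,\qquad w>0.$$
The attainable region of an instance is the closure of $\{y:y\ge\mathcal L(K)\text{ for some stabilizing }K\}$. It is convex by the classical covariance formulation, and its value function is $\operatorname{Tr}P_w$.

**Definition 1.** A region is an *LQR limit* if its value function is a pointwise limit of value functions of instances.

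This is equivalent to Painlevé–Kuratowski convergence of the regions (Rockafellar and Wets 1998, Theorems 7.17 and 11.34).

**Definition 2.** $F$ is *positive real* if it is homogeneous of degree one and extends holomorphically to $\mathbb C_+^m$ with $\operatorname{Re}F\succeq0$.

The rule $F(\lambda z)=\lambda F(z)$ extends such a function to the set $\Omega$ of points whose coordinates lie in a common open half-plane with $0$ on its boundary. In particular, $\operatorname{Im}F\succeq0$ on $\mathbb H^m$.

**Definition 3.** A positive diagonal matrix $D$ is a *Lyapunov scaling* of a real square matrix $\Lambda$ if $\Lambda D+D\Lambda^\top\succeq0$. The function $F$ *preserves Lyapunov scalings* if
$$\big[\Lambda_{ts}F(w^s)+\Lambda_{st}F(w^t)\big]_{t,s}\succeq0 \tag{1}$$
whenever $D_1,\dots,D_m$, with $D_i=\operatorname{diag}(w_i^1,\dots,w_i^N)$, are Lyapunov scalings of the same $\Lambda$.

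For a positive scalar function, this says that applying it entrywise to $m$ diagonal Lyapunov certificates of one linear system gives another certificate.

### 2.3 Least-Squares Models

**Definition 4.** A *model* of $F$ consists of a real Hilbert space $\mathcal H=\bigoplus_{i=1}^m\mathcal H_i$, a closed subspace $\mathcal U$, and a linear map $\Phi^0:\mathbb R^k\to\mathcal H$ such that
$$a^\top F(w)a=\min_{\phi\in\Phi^0a+\mathcal U}\|\phi\|_w^2,\qquad \|\phi\|_w^2=\sum_iw_i\|\phi_i\|^2.$$

The model is *finite* if $\dim\mathcal U<\infty$. In that case there are real matrices $M_i\succeq0$ with
$$a^\top F(w)a=\min_{u\in\mathbb R^d}\ (a,u)^\top\Big(\sum_iw_iM_i\Big)(a,u). \tag{2}$$

Given a model, complexify it. Let $Z(z)=\bigoplus_iz_iI$, and let $\Pi$ be the orthogonal projection onto $\mathcal U$. For $z\in\Omega$, a scalar multiple of $\Pi Z(z)|_{\mathcal U}$ has uniformly positive real part. Hence
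$$\Phi(z)=\Phi^0-(\Pi Z(z)|_{\mathcal U})^{-1}\Pi Z(z)\Phi^0$$
is holomorphic on $\Omega$. The range of $Z(z)\Phi(z)$ is orthogonal to $\mathcal U$. Thus $\Phi(w)a$ is the minimizer in Definition 4, and $F$ extends to $\Omega$ by
$$F(z)=\sum_iz_i\,\Phi_i(z')^*\Phi_i(z)\qquad\text{for all }z,z'\in\Omega. \tag{3}$$
Taking $z'=z$ shows that every function with a model is positive real. For $k=1$, the vector $(\|\Phi_i(w)\|^2)_i$ is a supergradient of $F$ at $w$, so it equals $\nabla F(w)$.

**Lemma 1.**

(i) For every instance, each leading block of $P_w$ has a model. So does $\operatorname{Tr}P_w$, with $\Phi(w)$ the weighted impulse response of $K_w$ and $\|\Phi_i(w)\|^2=\mathcal L_i(K_w)$.

(ii) If (2) holds with all $M_i\succ0$, then $F(w)$ is the leading block of $P_w$ for some instance. If $k=1$, it also equals $\operatorname{Tr}P_w$ for some instance.

(iii) Let $w^0,\dots,w^N\in\Delta$ with $N\ge1$. Let $G_1,\dots,G_m\succ0$ be real matrices such that $\sum_iw_i^sG_i[t,s]$ does not depend on $t$. Then some instance with $n=N+2$ and $d=N$ has $K_{w^s}=[\,e_s\ \ 0\,]$ and $\mathcal L_i(K_{w^s})=G_i[s,s]$ for all $s$. Here $e_0=0$.

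The proof is in Appendix A.

## 3. Main Results

**Theorem 1.** For any $m$ and any region with value function $V$, the following are equivalent.

(a) The region is an LQR limit.

(b) $V$ has a model.

(c) For every finite list $w^1,\dots,w^N>0$, there are real matrices $G_i\succeq0$ with $\sum_iw_i^sG_i[t,s]=V(w^s)$ for all $s,t$.

(d) $V$ preserves Lyapunov scalings.

The finite version describes exactly what can be inferred from a collection of solves.

**Corollary 1.** Fix $w^1,\dots,w^N>0$. A list $(y^s)_s$ is a limit of lists $(\mathcal L(K_{w^s}))_s$ from instances if and only if there are real matrices $G_i\succeq0$ with
$$G_i[s,s]=y_i^s,\qquad \sum_iw_i^sG_i[t,s]=\langle w^s,y^s\rangle\qquad\text{for all }i,s,t.$$

Conditions (c) and (d) involve matrices of every size. With at most three objectives, they reduce to one pointwise inequality.

**Theorem 2.** Let $m\le3$.

(i) A region is an LQR limit if and only if its value function is positive real.

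(ii) For every $k$, a function $F$ is a pointwise limit of leading $k\times k$ blocks of Riccati solutions $P_w$ if and only if it is positive real.

(iii) Every rational positive real $F$ has the form (2) with real $M_i\succeq0$.

For example, the front $y_1^q+y_2^q+y_3^q=1$ with $0<q<1$ has value function $(\sum_iw_i^p)^{1/p}$, where $p=q/(q-1)$. Comparing arguments shows that this function is positive real when $p\ge-1$. When $p<-1$ it is not, because $\sum_iz_i^p$ vanishes somewhere in $\mathbb C_+^3$. So this front is an LQR limit exactly when $q\le1/2$.

**Theorem 3.** For every $m\ge4$, some region has a rational positive real value function and is not an LQR limit. This value function has no model, finite or infinite.

Bessmertnyĭ's question therefore has a positive answer exactly when $m\le3$.

**Recovering a front.** A *procedure* chooses weights $w\in\Delta$, possibly adaptively, and receives $K_w$ and $\mathcal L(K_w)$ for each. It may know $n$ and $d$, but it has no other access to the instance. Choose units so that the losses of interest are at most one. An output $\widehat{\mathcal R}$ is *$\epsilon$-accurate* if, for all $y\in[0,1]^m$,
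$$y\in\mathcal R\ \Rightarrow\ y+\epsilon\mathbf 1\in\widehat{\mathcal R},\qquad y\in\widehat{\mathcal R}\ \Rightarrow\ y+\epsilon\mathbf 1\in\mathcal R.$$

**Theorem 4.** Fix $m\ge2$. As $\epsilon\to0$, the least number of solves with which a deterministic procedure is $\epsilon$-accurate on every instance is
$$\Theta\big(\log^{2m-2}(1/\epsilon)\big),$$
with constants depending only on $m$. The upper bound uses weights $w^s$ that depend only on $m$ and $\epsilon$. The impulse responses at these weights also give an $\epsilon$-accurate inner approximation that is second-order cone representable:
$$\mathcal R'=\Big\{y:\ \exists\,a\text{ with }\sum_sa_s=1\text{ and }\Big\|\sum_sa_s\Phi_i(w^s)\Big\|^2\le y_i\text{ for all }i\Big\}. \tag{4}$$

*Proof Sketch.* Lemma 1 identifies LQR limits with least-squares models, and conic duality turns the existence of a model into (1). The main step is to prove (1) for positive real functions of three variables, which we do in Section 4. With four variables, a model would imply von Neumann's inequality for three commuting contractions, which is false. For Theorem 4, holomorphy gives rapid interpolation in logarithmic coordinates, and oscillating perturbations of the geometric mean give indistinguishable instances. The proofs are in Section 5. ∎

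## 4. A Lyapunov Inequality in Three Variables

**Notation.** A *Pick function* is a holomorphic matrix function $\varphi$ on $\mathbb H$ with $\operatorname{Im}\varphi\succeq0$. We use its Nevanlinna representation (Gesztesy and Tsekanovskii 2000):
$$\varphi(y)=A_0+A_1y+\int_{\mathbb R}\Big(\frac1{t-y}-\frac t{1+t^2}\Big)d\mu(t). \tag{5}$$
Here $A_0$ is Hermitian, $A_1\succeq0$, and $\mu$ is a positive semidefinite matrix measure that integrates $(1+t^2)^{-1}$. In particular, the kernel $(\varphi(y)-\varphi(y')^*)/(y-\bar y')$ is positive semidefinite. If $\varphi$ continues to $\mathbb C\setminus(-\infty,0]$ and is Hermitian on $(0,\infty)$, then $\mu$ is carried by $(-\infty,0]$ and (5) holds on this slit plane.

**Theorem 5.** Every matrix-valued positive real function of three variables preserves Lyapunov scalings.

*Proof Sketch.* Normalize the variables to $(c,1,y)$. The first two Lyapunov inequalities define an interpolation problem in $c$ whose Pick matrix is the third inequality. Solving it replaces $y$ by a matrix function $Y(c)$. We show that a matrix multiple of $F(c,1,Y(c))$ is a Pick function by examining real $c$, where (5) applies. Its Pick matrix is (1). ∎

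### 4.1 Proof of the Lyapunov Inequality

**Step 1: Reductions.** Condition (1) is preserved by pointwise limits. By Lemma 2 in Appendix A, we may assume the following for some $\theta\in(0,1)$. As a function of $\log z$, $F$ is holomorphic near the set where the three arguments differ pairwise by at most $\pi$, and on that set
$$\|F(z)\|\le C\,|z_1z_2z_3|^{\theta/3}\max_i|z_i|^{1-\theta}. \tag{6}$$

Let $D_1,D_2,D_3$ be Lyapunov scalings of $\Lambda\in\mathbb R^{N\times N}$. Adding a small positive multiple of $I$ to $\Lambda$ makes the three inequalities strict. Replacing $(\Lambda,D_i)$ by $(\Lambda D_2,D_2^{-1}D_i)$ changes neither the hypotheses nor (1), so we may take $D_2=I$. Finally, move the entries of $D_1$ slightly into $\mathbb H$.

We now have points $z^s=(c_s,1,y_s)$ with $c_s\in\mathbb H$ and $y_s>0$, and positive definite matrices
$$L_1=[c_s\Lambda_{ts}+\bar c_t\Lambda_{st}],\qquad L_2=[\Lambda_{ts}+\Lambda_{st}],\qquad L_3=[y_s\Lambda_{ts}+y_t\Lambda_{st}].$$
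By continuity it suffices to prove
$$\big[\Lambda_{ts}F(z^s)+\Lambda_{st}F(z^t)^*\big]_{t,s}\succeq0. \tag{7}$$

**Step 2: Interpolating the third variable.** Define
$$\eta_s=\big(L_1^{1/2}e_s,\ c_sL_2^{1/2}e_s\big)\in\mathbb C^{2N},\qquad J(c)=\operatorname{diag}(I_N,-c^{-1}I_N).$$
Then
$$\eta_t^*J(c_s)\eta_s=L_1[t,s]-\bar c_tL_2[t,s]=(c_s-\bar c_t)\Lambda_{ts}. \tag{8}$$

We construct $\delta>0$ and a rational matrix function $S$, bounded on $\overline{\mathbb H}$, such that
$$\operatorname{Im}S(c)\succeq\delta I\ \text{ on }\overline{\mathbb H},\qquad S(c_s)\eta_s=y_sJ(c_s)\eta_s. \tag{9}$$
Put $\zeta_s=y_sJ(c_s)\eta_s-i\delta\eta_s$ and $c_s'=c_s+i\delta$, and consider the Hermitian matrix
$$G[t,s]=\frac{\eta_t^*\zeta_s-\zeta_t^*\eta_s}{c_s'-\bar c_t'}.$$
By (8), $G=L_3$ when $\delta=0$. Fix $\delta>0$ small enough that $G\succ0$, and let $g_s=G^{1/2}e_s$.

The vectors $(\eta_s,g_s)$ are linearly independent. The definition of $G$ says that the map $(\eta_s,g_s)\mapsto(\zeta_s,-c_s'g_s)$ is symmetric on their span. Extend it to a Hermitian matrix $H$ on $\mathbb C^{2N}\oplus\mathbb C^N$. Eliminating $g_s$ shows that
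$$S(c)=H_{11}-H_{12}(c+i\delta+H_{22})^{-1}H_{21}+i\delta I$$
satisfies (9).

**Step 3: Substituting into $F$.** For $c\in\overline{\mathbb H}\setminus\{0\}$, let $\alpha=\arg c\in[0,\pi]$, and define
$$Y(c)=J(c)^{-1}S(c),\qquad \Sigma_c=\{re^{i\beta}:r>0,\ \alpha-\pi<\beta<\pi\}.$$
A point outside $\Sigma_c$ has the form $y=-re^{i\beta}$ with $r\ge0$ and $0\le\beta\le\alpha$. For such a point, $\operatorname{Im}(-y)\ge0$ and $\operatorname{Im}(y/c)\ge0$. Therefore
$$\operatorname{Im}\big(S(c)-yJ(c)\big)\succeq\delta I\qquad(y\notin\Sigma_c). \tag{10}$$
It follows that the spectrum of $Y(c)$ lies in $\Sigma_c$.

For $y\in\Sigma_c$, the arguments of $c,1,y$ differ pairwise by at most $\pi$. We can thus define
$$\Psi(c)=\frac1{2\pi i}\oint J(c)\big(y-Y(c)\big)^{-1}\otimes F(c,1,y)\,dy,$$
where the contour surrounds the spectrum inside $\Sigma_c$. One contour serves all nearby $c$, so $\Psi$ is holomorphic on $\mathbb H$ and continuous on $\overline{\mathbb H}\setminus\{0\}$. Since $Y(c_s)\eta_s=y_s\eta_s$,
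$$\Psi(c_s)(\eta_s\otimes I_k)=J(c_s)\eta_s\otimes F(z^s). \tag{11}$$

**Step 4: The sign on the real axis.** Let $c\ne0$ be real, so that $J=J(c)$ is Hermitian. The function $\varphi(y)=F(c,1,y)$ is a Pick function, by continuity from $\mathbb H^3$. If $c<0$, then $\Sigma_c=\mathbb H$. If $c>0$, then $\Sigma_c$ is the slit plane and $\varphi$ is Hermitian on $(0,\infty)$. In both cases (5) holds throughout $\Sigma_c$, and substitution gives
$$\Psi(c)=J\otimes A_0+S\otimes A_1+\int\Big(J(tJ-S)^{-1}J-\frac{tJ}{1+t^2}\Big)\otimes d\mu(t).$$
For real $t$ we have $\operatorname{Im}(tJ-S)\prec0$, hence $\operatorname{Im}(tJ-S)^{-1}\succ0$. Every term thus has positive semidefinite imaginary part, and $\operatorname{Im}\Psi(c)\succeq0$.

**Step 5: Growth at zero and infinity.** Write $X=(yJ-S)^{-1}$, so that $J(y-Y)^{-1}=JXJ$. The function $y^{-1}J\otimes F(c,1,y)$ is holomorphic on $\Sigma_c$, so we may subtract it from the integrand. The remaining matrix factor is
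$$JXJ-\frac Jy=\frac{SXJ}{y}=\frac{S+SXS}{y^2}.$$
For fixed $c$, this factor is $O(|y|^{-1})$ at zero and $O(|y|^{-2})$ at infinity. By (6), we can move the contour to the two boundary rays of $\Sigma_c$.

On these rays, (10) gives $\|X\|\le1/\delta$. Also $S$ is bounded and $\|J(c)\|=\max(1,|c|^{-1})$. Consequently
$$\|\Psi(c)\|\le C'\int_0^\infty(|c|r)^{\theta/3}\max(1,|c|,r)^{1-\theta}\min\Big(\frac{\|J(c)\|}r,\frac1{r^2}\Big)dr.$$
Split the integral at $r=1$ if $|c|\ge1$, and at $r=|c|$ and $r=1$ otherwise. This gives
$$\|\Psi(c)\|\le C''\big(|c|^\nu+|c|^{-\nu}\big),\qquad \nu=1-2\theta/3<1. \tag{12}$$

**Step 6: Conclusion.** Fix a vector $v$, an exponent $\nu'\in(\nu,1)$, and $\gamma>0$. The harmonic function
$$\operatorname{Im}\big(v^*\Psi(c)v\big)+\gamma\operatorname{Re}\big((-ic)^{\nu'}+(-ic)^{-\nu'}\big)$$
is nonnegative on $\mathbb R\setminus\{0\}$ by Step 4. By (12), it tends to $+\infty$ at zero and infinity. The minimum principle makes it nonnegative on $\mathbb H$. Letting $\gamma\to0$ shows that $\Psi$ is a Pick function.

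Its kernel is therefore positive semidefinite. By (8) and (11),
$$(\eta_t\otimes I_k)^*\,\frac{\Psi(c_s)-\Psi(c_t)^*}{c_s-\bar c_t}\,(\eta_s\otimes I_k)=\Lambda_{ts}F(z^s)+\Lambda_{st}F(z^t)^*.$$
This proves (7). ∎

## 5. Proofs of Main Results

### Proof of Theorem 1

We prove the equivalences for a $k\times k$ function $F$. In (c), the entries $G_i[t,s]$ are then $k\times k$ blocks. In (a), we use limits of leading blocks of $P_w$. For $k=1$, the same argument applies to limits of $\operatorname{Tr}P_w$.

*(b) ⇒ (c).* Take $G_i[t,s]=\Phi_i(w^t)^*\Phi_i(w^s)$ in (3).

*(c) ⇒ (b).* The diagonal equations give $w_i^sG_i[s,s]\preceq F(w^s)$, which bounds each entry of $G_i$ independently of the rest of the list. By Tychonoff's theorem, there are positive semidefinite kernels on the whole orthant with $\sum_iw_iG_i[w',w]=F(w)$. Factor them as $G_i[w',w]=\Phi_i(w')^*\Phi_i(w)$.

Let $\Phi^0=\Phi(\mathbf 1)$, and let $\mathcal U$ be the closed span of the ranges of all differences $\Phi(w')-\Phi(w'')$. The kernel identity says that the range of $Z(w)\Phi(w)$ is orthogonal to $\mathcal U$. Hence $\Phi(w)a$ minimizes $\|\cdot\|_w^2$ on $\Phi^0a+\mathcal U$, with value $a^\top F(w)a$.

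*(c) ⇒ (d).* The $(t,s)$ block in (1) equals $\sum_i(\Lambda D_i+D_i\Lambda^\top)_{ts}\,G_i[t,s]$. The Schur product theorem gives (1).

*(d) ⇒ (c).* Put $\widetilde D_i=D_i\otimes I_k$. The cone $\{\sum_iG_i\widetilde D_i:G_i\succeq0\}$ is closed, because the trace of an element bounds every $G_i$. Suppose it omits the block matrix $X=[F(w^s)]_{t,s}$. Separation gives a real $Nk\times Nk$ matrix $\Lambda$ with
$$\Lambda\widetilde D_i+\widetilde D_i\Lambda^\top\succeq0\ \text{ for all }i,\qquad \operatorname{Tr}(\Lambda^\top X)<0.$$
Apply (1) to the $Nk$ nodes $(s,j)$, where node $(s,j)$ has weight $w^s$. Test it on the vector whose $(s,j)$ block is $e_j$. The result is $2\operatorname{Tr}(\Lambda^\top X)\ge0$, a contradiction.

*(a) ⇒ (d).* Instances satisfy (b) by Lemma 1(i), and hence (d). Condition (d) passes to pointwise limits.

*(b) ⇒ (a).* Since $\Phi$ is continuous, we may assume that $\mathcal U$ is separable. Increasing finite-dimensional subspaces with dense union give finite models $F_j\downarrow F$. Write $F_j$ in the form (2), with $d\ge1$. Add $\delta_jI$ to its matrices, with $\delta_j>0$ so small that $F_j$ changes by at most $1/j$ on $[1/j,j]^m$. Now apply Lemma 1(ii). ∎

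### Proof of Corollary 1

Necessity follows from Lemma 1(i), equation (3), and compactness. For sufficiency, factor the $G_i$ as in (c) ⇒ (b). This gives a function $V$ with a finite model and $\nabla V(w^s)=y^s$. By Theorem 1, $V$ is a limit of LQR value functions. Pointwise convergence of differentiable concave functions to a differentiable limit implies convergence of their gradients, which are the loss vectors. ∎

### Proof of Theorem 2

We use the matrix form of Theorem 1 just proved. A limit of the stated kind has a model, so it is positive real by (3). Conversely, a positive real function of three variables satisfies (d) by Theorem 5, and hence (a) and (b). For $m<3$, add unused variables and repeat a scaling. Part (iii) follows from Lemma 3 in Appendix A. ∎

### Proof of Theorem 3

**A function that violates von Neumann's inequality.** By Varopoulos (1974), after scaling, there are commuting matrices $T_1,T_2,T_3$ of norm less than one and a polynomial $p$ such that
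$$\max_{|\zeta_j|\le1}|p(\zeta)|<1<\|p(T)\|.$$
For $N\ge\deg p$, put $\chi=(\zeta_1\zeta_2\zeta_3)^N$ and $p^\sharp(\zeta)=\chi(\zeta)\overline{p(1/\bar\zeta)}$. The polynomial $p^\sharp$ has modulus less than one on the torus, and hence on the closed polydisk. So
$$f=\frac{p+\chi}{1+p^\sharp}$$
is holomorphic near the closed polydisk and has modulus one on the torus. As $N\to\infty$, $f(T)\to p(T)$. Fix $N$ with $\|f(T)\|>1$. Then $f$ is nonconstant, so $|f|<1$ in the open polydisk.

Choose Möbius maps $\psi_j$ from $\mathbb H$ onto the disk that send $[0,\infty]$ to arcs on whose product $f\ne1$. For a large real constant $C$, the function
$$g=i\,\frac{1+f\circ\psi}{1-f\circ\psi}+C$$
is rational with real coefficients. It maps $\mathbb H^3$ into $\mathbb H$, and it is holomorphic and positive at every point of $\mathbb R^3_{\ge0}$. Define
$$V(w)=w_4\,g(w_1/w_4,\,w_2/w_4,\,w_3/w_4).$$

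**$V$ is positive real.** Write $g=a/b$ with coprime real polynomials. Then $b$ is nonzero wherever $g$ is holomorphic, so $a(x)+t\,b(x)$ has no zeros in $\mathbb H^4$ or in $\mathbb R^4_{>0}$. Homogenize this polynomial with a variable $z_4$:
$$h(x,t,z_4)=\tilde a(x,z_4)+t\,\tilde b(x,z_4),\qquad V=\tilde a/\tilde b.$$

Let $e=(1,1,1,1,0)$. We claim that $h(v+\lambda e)\ne0$ for real $v$ and nonreal $\lambda$. If the last coordinate of $v$ is nonzero, this follows from the absence of zeros of $a+tb$ in $\mathbb H^4$ and its conjugate. Otherwise it follows from Hurwitz's theorem, which shows that the top-degree part of $a+tb$ has no zeros there either. In particular $h(e)\ne0$, so $h$ is hyperbolic in direction $e$.

Gårding's (1959) theorem states that a hyperbolic polynomial has no zeros in $\mathbb R^5+i\mathcal C$, where $\mathcal C$ is the component of $\{h\ne0\}\subset\mathbb R^5$ containing $e$. The set $\mathbb R^5_{>0}\cup\{e\}$ is connected and contains no zero of $h$, so it lies in $\mathcal C$. Thus $h\ne0$ on $\mathbb H^5$.

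By Hurwitz's theorem, $\tilde b=\lim_{t\to i\infty}h/t$ has no zeros in $\mathbb H^4$. Since $V+t\ne0$ for all $t\in\mathbb H$, we get $\operatorname{Im}V\ge0$ there. By homogeneity, $V$ is positive real. Lemma 2(i) then shows that it is the value function of the region $\{y:\langle w,y\rangle\ge V(w)\text{ for all }w>0\}$.

**$V$ has no model.** Suppose it had one. Apply (3) at $z=(x,1,\dots,1)$ and $z'=(x',1,\dots,1)$, with $x,x'\in\mathbb H^3$:
$$g(x)-\overline{g(x')}=\sum_{j=1}^3(x_j-\bar x_j')\,\Phi_j(z')^*\Phi_j(z).$$
Undoing the Möbius maps gives
$$1-\overline{f(\zeta')}f(\zeta)=\sum_{j=1}^3(1-\bar\zeta_j'\zeta_j)\,E_j(\zeta')^*E_j(\zeta),$$
with holomorphic Hilbert-space-valued functions $E_j$ on the polydisk. Expand in power series, and substitute $T$ for $\zeta$ on the right and $T^*$ for $\bar\zeta'$ on the left. This gives $I-f(T)^*f(T)\succeq0$, a contradiction. By Theorem 1, the region is not an LQR limit. ∎

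### Proof of Theorem 4

All constants in this proof depend only on $m$. Write $\tau_i(w)=\log(w_i/w_m)$ for $i<m$.

**Upper bound.** Put $\eta=\epsilon/(2m)$, $\ell=\log(1+1/\eta)$, and $\mathcal W=\{w>0:\|\tau(w)\|_\infty\le\ell\}$. Weights in $\mathcal W$ suffice, in the following sense. For any region $\mathcal R_0$ with value function $V_0$, and any $y\in[0,1]^m$,
$$\langle w,y\rangle\ge V_0(w)-\tfrac\epsilon4\|w\|_1\ \text{ on }\mathcal W\quad\Longrightarrow\quad y+\epsilon\mathbf 1\in\mathcal R_0. \tag{13}$$
Indeed, for positive $w\in\Delta$ we have $w+\eta\mathbf 1\in\mathcal W$, so $V_0(w)\le V_0(w+\eta\mathbf 1)\le\langle w,y\rangle+\epsilon$.

First query the uniform weight. If $V(\mathbf 1)>m$, the region misses the unit cube, and we output the empty set. The set (4) is then accurate as well, since it lies in $\mathcal R$.

Now assume $V(\mathbf 1)\le m$. Let $|\arg z_i|\le\pi/4$, and let $|z|$ be the vector of moduli. Taking $z'=z$ and then $z'=|z|$ in (3) gives
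$$2^{-1/2}\|\Phi(z)\|_{|z|}^2\le|V(z)|\le\|\Phi(z)\|_{|z|}\,V(|z|)^{1/2}.$$
Moreover $V(|z|)\le m\max_i|z_i|$. At $z=(e^{\tau_1},\dots,e^{\tau_{m-1}},1)$, both $|V|$ and $\|\Phi\|$ are therefore $O(e^\ell)$ whenever $|\operatorname{Re}\tau_i|\le\ell+1$ and $|\operatorname{Im}\tau_i|\le\pi/4$.

This rectangle contains the Bernstein ellipse of $[-\ell,\ell]$ with parameter $\rho=1+\pi/(4\ell)$. For a function bounded by $M$ in that ellipse, degree-$r$ Chebyshev interpolation has error at most $4M\rho^{-r}/(\rho-1)$ (Trefethen 2013, Theorem 8.2). The bound extends to Hilbert-space values by duality, and tensor interpolation multiplies it by $O(\log^{m-2}r)$. Hence $r=O(\ell^2)$ gives interpolants $\widehat V$ and $\widehat\Phi$ with errors at most $\epsilon/8$. The grid has $O(\ell^{2m-2})$ points.

The procedure can compute $\widehat V$, because $V(w)=\langle w,\mathcal L(K_w)\rangle$. It extends $\widehat V$ to $\mathcal W$ by homogeneity and outputs
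$$\widehat{\mathcal R}=\{y:\langle w,y\rangle\ge\widehat V(w)-\tfrac\epsilon8\|w\|_1\text{ for all }w\in\mathcal W\}.$$
This set contains $\mathcal R$, and (13) gives the other implication.

Let $V'$ be the value function of (4). Each $\widehat\Phi(w)$ is an affine combination of the sampled responses. By orthogonality, on $\mathcal W$,
$$V'(w)\le V(w)+\|\widehat\Phi(w)-\Phi(w)\|_w^2\le V(w)+\tfrac\epsilon4\|w\|_1.$$
Also $V'\ge V$ everywhere, so $\mathcal R'\subseteq\mathcal R$. Applying (13) to $\mathcal R'$ shows that it is $\epsilon$-accurate.

**Lower bound: a family of models.** For $a\in\Delta$, let
$$H_a(w)=\Big(\sum_i\frac{a_i}{w_i}\Big)^{-1}=\min\Big\{\sum_iw_i\phi_i^2:\sum_i\sqrt{a_i}\,\phi_i=1\Big\}.$$
A mixture $V=\int H_a\,d\mu(a)$ with a positive integrable density satisfies Theorem 1(c) with
$$G_i[t,s]=\int\frac{a_iH_a(w^t)H_a(w^s)}{w_i^tw_i^s}\,d\mu(a),\qquad G_i[s,s]=\partial_iV(w^s). \tag{14}$$
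For pairwise nonproportional weights, the functions $a\mapsto H_a(w^s)$ are homogeneous with distinct polar hyperplanes. They are thus linearly independent on $\Delta$, and each $G_i$ is positive definite.

When $\operatorname{Re}\alpha_i>0$ and $\sum_i\alpha_i=1$, Feynman's parameter formula gives
$$\prod_iw_i^{\alpha_i}=\int_\Delta H_a(w)\prod_i\frac{a_i^{\alpha_i-1}}{\Gamma(\alpha_i)}\,da. \tag{15}$$
In particular, $V^0(w)=(w_1\cdots w_m)^{1/m}$ is such a mixture.

For an integer $\ell\ge1$, let $\mathcal T$ be the space of real trigonometric polynomials on $\mathbb R^{m-1}$ with period $2\ell$ and degree at most $\ell^2$ in each variable. Its dimension is $(2\ell^2+1)^{m-1}$. Suppose $\psi\in\mathcal T$ and $\|\psi\|_\infty=1$. Then $V^0\cdot(\psi\circ\tau)$ is a combination of functions (15), with coefficients of modulus at most one, $\operatorname{Re}\alpha_i=1/m$, and $|\operatorname{Im}\alpha_i|=O(\ell)$.

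Stirling's formula gives $1/|\Gamma(\alpha_i)|\le e^{O(\ell)}$. Hence, for $\delta=e^{-C\ell}$ with $C$ large enough, the functions
$$V^\pm=V^0\cdot(1\pm\delta\,\psi\circ\tau)$$
are mixtures whose densities lie between $1/2$ and $3/2$ times that of $V^0$. By (14), $0\le\partial_iV^\pm\le\frac32\partial_iV^0$.

To allow zero weights and keep the losses bounded, put
$$b=e^{-2\ell}/m,\qquad \gamma=e^{-2\ell}/12,\qquad \tilde w=w+b\Big(\sum_jw_j\Big)\mathbf 1.$$
Define $W^\bullet(w)=\gamma V^\bullet(\tilde w)$ for $\bullet\in\{0,+,-\}$. Since $\partial_iV^0(\tilde w)\le2e^{2\ell}$, the gradients of these functions on $\Delta$ lie in $[0,\frac12]^m$. At distinct points of $\Delta$, they satisfy the equations of Theorem 1(c) with the positive definite matrices $\gamma(G_i+b\sum_jG_j)$, where (14) is evaluated at the points $\tilde w^s$. The diagonals are again the gradients.

**Lower bound: the adversary.** Consider a deterministic procedure that makes $N$ queries, with $mN<\dim\mathcal T$. We may assume that the queries are distinct. Announce $n=N+2$ and $d=N$. Answer the $s$th query $w^s$ with the gain $[\,e_s\ \ 0\,]$ and the loss vector $\nabla W^0(w^s)$.

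By counting dimensions, some nonzero $\psi\in\mathcal T$ vanishes together with its gradient at every $\tau(\tilde w^s)$. Normalize it so that $\|\psi\|_\infty=\psi(\tau^*)=1$ for some $\tau^*\in[-\ell,\ell]^{m-1}$. Our choice of $b$ ensures that $\tau^*=\tau(\tilde w^0)$ for some $w^0\in\Delta$. This point was not queried.

Apply Lemma 1(iii) at $w^0,\dots,w^N$, once for $W^+$ and once for $W^-$. Both resulting instances agree with every answer given. Their values at $w^0$ differ by
$$2\gamma\delta V^0(\tilde w^0)\ge2\gamma\delta b.$$

Let $y=\nabla W^-(w^0)\in[0,\frac12]^m$, which is attainable in the second instance. If one output were $\epsilon$-accurate for both, then $y+2\epsilon\mathbf 1$ would lie in the region of the first. The two values would then differ by at most $2\epsilon$. This is impossible for $\ell=\lfloor c\log(1/\epsilon)\rfloor$, when $c>0$ is a small constant and $\epsilon$ is small. Therefore every accurate procedure has $N\ge(2\ell^2+1)^{m-1}/m$. ∎

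## 6. Conclusion

In unrestricted dimension, the limits of LQR fronts are those whose value functions preserve diagonal Lyapunov scalings. Positive realness characterizes them exactly when there are at most three objectives. For fixed $m$, their analytic structure also determines the order of the number of solves that a deterministic black-box procedure needs.

We have not characterized the fronts attained exactly in a given dimension. Our constructions use many inputs, and it would be interesting to know what additional constraints a bounded number of actuators imposes. The lower bound in Theorem 4 also leaves randomized procedures open.

## Appendix A. Auxiliary Lemmas and Omitted Proofs

*Proof of Lemma 1.* (i) Map a square-summable trajectory of $x_{t+1}=Ax_t+Bu_t$ to
$$\phi_i=(Q_i^{1/2}x_t,\,R_i^{1/2}u_t)_{t\ge0},\qquad i=1,\dots,m.$$
This map is bounded and bounded below. The trajectories with $x_0=0$ therefore have a closed image $\mathcal U$. Any stabilizing gain supplies $\Phi^0$. Standard LQR theory says that the minimum of $\|\phi\|_w^2$ for a given $x_0$ is $x_0^\top P_wx_0$, attained by $K_w$. Restricting $x_0$ to the first $k$ coordinates gives a model of the leading block. Taking the direct sum over $x_0=e_1,\dots,e_n$ gives a model of the trace, with $\|\Phi_i(w)\|^2=\mathcal L_i(K_w)$.

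(ii) Choose $\delta>0$ with $M_i\succ\delta I$ for all $i$. Use the state $(a,s)\in\mathbb R^k\times\mathbb R^{k+d}$, the noiseless dynamics $a^+=0$ and $s^+=\lambda(a,u)$, and the costs
$$Q_i=\operatorname{diag}\big(\alpha_iI,\ \lambda^{-2}(M_i-\delta I)\big),\qquad R_i=\delta I.$$
The matrix $A$ is nilpotent, so the plant is stabilizable. After the first step $a=0$, and the optimal input is zero from then on. With $\alpha_i=\delta$ we obtain
$$P_w=F(w)\oplus\lambda^{-2}\sum_iw_i(M_i-\delta I),$$
and the optimal input is the minimizer in (2).

For $k=1$, take instead $\alpha_i=\delta-\lambda^{-2}\operatorname{Tr}(M_i-\delta I)$, which is positive for large $\lambda$. The optimal gain is unchanged, $\operatorname{Tr}P_w=F(w)$, and $\mathcal L_i([\,u\ \ 0\,])=(1,u)^\top M_i(1,u)$.

(iii) Let $E(a,u)=(a-\sum_su_s,u_1,\dots,u_N)$, and apply (ii) with $M_i=E^\top G_iE$. At weight $w^s$, problem (2) minimizes $v^\top(\sum_iw_i^sG_i)v$ subject to $\sum_tv_t=1$. Column $s$ of this positive definite matrix is constant, so the unique minimizer is the coordinate vector with index $s$. It corresponds to $u=e_s$ and has losses $G_i[s,s]$. ∎

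**Lemma 2.** Let $F$ be positive real.

(i) On $\mathbb R^m_{>0}$, $F$ is nonnegative, nondecreasing and concave in the semidefinite order.

(ii) For $m=3$ and $0<\theta<1$, the function
$$F_\theta(z)=(z_1z_2z_3)^{\theta/3}F(z_1^{1-\theta},z_2^{1-\theta},z_3^{1-\theta})$$
is positive real and has the properties assumed in Step 1 of Section 4.1. It tends to $F$ pointwise as $\theta\to0$.

*Proof.* (i) Nonnegativity is immediate. For $w,v>0$, the function $t\mapsto F(w+tv)$ is a Pick function on the slit plane and is Hermitian for $t>0$. By (5), it is nondecreasing and concave for $t>0$. Homogeneity turns this into concavity on the segment from $w$ to $v$.

(ii) $F_\theta(z)$ is the value of $F$ at the point with coordinates $z_i^{1-\theta}(z_1z_2z_3)^{\theta/3}$. Their arguments are convex combinations of those of $z$, so $F_\theta$ is positive real. In logarithmic coordinates it is holomorphic wherever the arguments differ pairwise by less than $\pi/(1-\theta)$. Pointwise convergence is clear.

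For (6), by homogeneity it suffices to show that $\|F(z)\|\le C\max_i|z_i|$ when $|\arg z_i|\le(1-\theta)\pi/2$. For $a\in\mathbb C^k$, the function
$$\zeta\mapsto a^*F\big((|z_i|e^{\zeta\arg z_i})_i\big)a$$
has nonnegative real part on the strip $|\operatorname{Im}\zeta|<1/(1-\theta)$, and it is real at $0$. Comparing $\zeta=i$ with $\zeta=0$ by the Schwarz–Pick lemma gives $|a^*F(z)a|\le C_\theta\,a^*F(|z|)a$. By (i), $F(|z|)\preceq\max_i|z_i|\,F(\mathbf 1)$. ∎

**Lemma 3.** A rational function with a model has a finite model.

*Proof.* Let $q$ be a common denominator of the entries of $F$, of degree $D$. Fix $a\in\mathbb R^k$ and $w,v>0$ with $q(w)\ne0$. Equip $\mathcal U$ with the inner product $\langle\cdot,\cdot\rangle_w$. Let the positive invertible operator $T$ represent $\langle\cdot,\cdot\rangle_v$, and let $\beta\in\mathcal U$ represent $u\mapsto\langle u,\Phi(w)a\rangle_v$. Completing the square gives, for $t\ge0$,
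$$\Phi(w+tv)a=\Phi(w)a-t(I+tT)^{-1}\beta,$$
$$a^\top F(w+tv)a=\|\Phi(w)a\|_{w+tv}^2-t^2\langle(I+tT)^{-1}\beta,\beta\rangle_w.$$

The second expression becomes a polynomial when multiplied by $q(w+tv)$. By Stieltjes inversion, the spectral measure of $T$ at $\beta$ is carried by the points $\lambda$ with $q(w-v/\lambda)=0$. The first expression then shows that $q\Phi a$ is a polynomial of degree at most $D$ along this line.

Hence the derivative of $q\Phi$ of order $D+1$ vanishes in an open set of directions at a dense set of points. So $q\Phi$ is a polynomial, and the ranges of the maps $\Phi(w)$ span a finite-dimensional space. Take $\Phi^0=\Phi(\mathbf 1)$, and replace $\mathcal U$ by the span of the ranges of the differences $\Phi(w)-\Phi(w')$. This is a finite model. ∎
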